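\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\one}{\mathsf 1}
\newcommand{\calR}{\mathcal R}
\newcommand{\calP}{\mathcal P}

\title{Minimax Estimation of Sharp Bounds\\ over Generalized Pattern Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pattern graphs identify the distribution of data with non-monotone missingness, but neither the graph nor its mixture coefficients can be learned from the data. We study what can be inferred when both are unspecified and the coefficients may depend on the observed values. The compatible distributions are generated by the nonnegative solutions of a linear system of balancing equations, and the sharp bounds on a mean follow from one recursion through the patterns. Our main result is the exact minimax rate for these bounds. Suppose that the variables are continuous on a cube, the pattern densities are bounded below, and the densities and the function being averaged are $\beta$-H\"older. Let $D\ge1$ be the largest dimension of a pattern with a choice of parents, and $d_*$ the largest dimension of an incomplete pattern. If $d_*<2D+2\beta$ and the function involves a variable missing from a $D$-dimensional pattern with such a choice, the rate is $(\log N/N)^{\beta/(2\beta+D)}/\log N$. When all patterns of $d\ge3$ variables occur and all graphs are allowed, this covers every $\beta>0$ and every nonconstant function, with $D=d-2$. If also $d_*<D+2\beta$, we construct a uniformly valid confidence interval that shrinks at the faster, optimal rate $N^{-2\beta/(4\beta+D)}$ when all the candidate assumptions give the same answer.
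\end{abstract}

\section{Introduction}
Every analysis of incomplete data rests on an assumption about the unseen values. Missingness at random \citep{rubin1976} is the usual choice, but it is hard to motivate when the missing patterns are not nested. Pattern-mixture models \citep{little1993} instead state which other patterns supply the distribution of the variables missing from a given pattern.

\citet{chen2022} organized such assumptions into pattern graphs, in which each pattern borrows from its parents. \citet{dong2025} allowed general mixture coefficients for the parents, derived an efficiency bound and proposed sequential balancing weights. Further estimation methods are given by \citet{suen2026} for trees and by \citet{cho2026} for likelihood models. These methods are applied once a graph has been chosen. The number of graphs is enormous, and all of them fit the observed data equally well. Robustness is therefore assessed by trying a few: \citet{dong2025} compare three in their application. Agreement among a few graphs says little about the others.

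The natural alternative is to report all the values that the candidate assumptions allow \citep{manski2003,vansteelandt2006}. As we show, the endpoints of this range are optimal values of a Markov decision problem. Optimal values are nonregular at ties \citep{hirano2012}, and root-$N$ inference for them typically requires conditions that limit near-ties \citep{luedtke2016}. Such conditions are unattractive here. All parents tie when the data are missing completely at random (MCAR), so near-ties are to be expected precisely when the analysis is close to robust.

Without such conditions, the closest known problem is estimation of the $L_1$ norm of a signal in white noise. For univariate $\beta$-H\"older signals, \citet{lepski1999} attained the rate $(N\log N)^{-\beta/(2\beta+1)}$, with a lower bound smaller by a power of $\log N$. \citet{han2020} proved this rate exact over Nikolskii--Besov balls with a finite integrability index. We know of no exact rate for H\"older balls, even for a single absolute value. Our problem has a nested sequence of maxima, in different dimensions.

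In this paper, we characterize the identified set over all subgraphs of a given graph and all mixture coefficients (Theorem~\ref{t:id}). For continuous variables with $\beta$-H\"older pattern densities bounded below, we then determine the minimax rate for its endpoints, including the logarithmic factor (Theorem~\ref{t:rate}). The rate depends on the graph only through the largest dimension $D\ge1$ of a pattern with a choice of parents. It requires a nondegenerate estimand, and incomplete patterns of dimension less than $2D+2\beta$. The upper bound extends to parameters defined by estimating equations. If the incomplete patterns have dimension less than $D+2\beta$, we also show that certifying robustness is polynomially easier than estimating the bounds (Theorem~\ref{t:ci}).

Dynamic programming and its linear formulation are classical \citep{puterman1994}. Polynomial approximation and moment matching come from \citet{lepski1999} and \citet{cai2011}. We add two ingredients. The first is an approximation whose degree decreases with the resolution level, which closes the logarithmic gap. The second is a reduction of the nested recursion to a single layer of patterns.

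\section{Missing data assumptions}
\subsection{Preliminaries}
Let $L\in[0,1]^d$ be the full data and let $R\in\{0,1\}^d$ indicate its observed coordinates. The set $\calR$ of possible patterns has $M$ elements and contains $1_d=(1,\ldots,1)$. Pattern $r$ observes the $d_r$ variables $L^{[r]}$ and misses $L^{[\bar r]}$. Patterns are ordered coordinatewise, and $s>r$ means $s\ge r$ and $s\ne r$. We observe $N$ independent copies of $O=(R,L^{[R]})$.

Let $p_r(l^{[r]})$ be the density of $(L^{[r]},R=r)$. Throughout, $0<c_0\le p_r\le B$. For $r\le s$ and a function $g$ of $l^{[s]}$, let $I_rg$ be the integral of $g$ over the coordinates in $s$ but not in $r$. Write
\[
b_{r,s}=I_rp_s,\qquad E_{r,s}g=\frac{I_r(gp_s)}{b_{r,s}}=\E\{g\mid L^{[r]}=l^{[r]},R=s\}.
\]

\subsection{Regular pattern graphs with unspecified coefficients}
A regular pattern graph $G$ gives each $r\ne1_d$ a nonempty set of parents $\Pa(r)\subset\{s\in\calR:s>r\}$. The generalized assumption of \citet{dong2025} is
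\begin{equation}\label{e:mix}
p(l^{[\bar r]}\mid l^{[r]},R=r)=\sum_{s\in\Pa(r)}C^{s,r}(l^{[r]})\,p(l^{[\bar r]}\mid l^{[r]},R=s),
\end{equation}
where $C^{s,r}\ge0$ and $\sum_sC^{s,r}=1$. Each choice of measurable coefficients determines one law of $(L,R)$ with the given observed densities. We call these laws \emph{compatible}.

Coefficients may vanish, so $G$ only lists the edges that the analyst is willing to entertain. The compatible laws include those of \citet{chen2022} for every regular subgraph of $G$. Taking $\Pa(r)=\{s\in\calR:s>r\}$ allows all regular pattern graphs at once.

\subsection{Sharp bounds}
Attach a weight $\omega_{r,s}(l^{[r]})\ge0$ to each edge, and put $W_r=1+\sum_{t:r\in\Pa(t)}\omega_{t,r}$. Consider the balancing equations
\begin{equation}\label{e:bal}
\E\{\one_{R=r}W_r\,g(L^{[r]})\}=\sum_{s\in\Pa(r)}\E\{\one_{R=s}\,\omega_{r,s}\,g(L^{[r]})\}
\end{equation}
for all $r\ne1_d$ and all bounded $g$. They are linear in the weights. For a bounded function $\psi$, define
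\begin{equation}\label{e:bell}
V^+_{1_d}=\psi,\qquad V_r^+=\max_{s\in\Pa(r)}E_{r,s}V_s^+,\qquad \mu^+=\mu^+(\psi)=\sum_{r\in\calR}\int V_r^+p_r .
\end{equation}
Define $V_r^-$ and $\mu^-$ with minima in place of maxima, so that $\mu^-(\psi)=-\mu^+(-\psi)$.

\begin{theorem}\label{t:id}
\begin{enumerate}[label=(\roman*)]
\item The densities of $L$ under compatible laws are exactly the functions $W_{1_d}p_{1_d}$, where $\omega$ ranges over the nonnegative solutions of \eqref{e:bal}.
\item The compatible values of $\E\psi(L)$ form the interval $[\mu^-,\mu^+]$.
\item A bounded vector function $\psi_\theta$ satisfies $\E\psi_\theta(L)=0$ under some compatible law if and only if $\mu^+(v^\top\psi_\theta)\ge0$ for all unit vectors $v$.
\end{enumerate}
\end{theorem}

For example, take the patterns $111,110,100$ with all edges allowed, and $\psi(L)=L_{(2)}$. Let $\tau(x)$ be the difference between patterns $110$ and $111$ in the regression of $L_{(2)}$ on $L_{(1)}=x$. Then $\mu^+-\mu^-=\int|\tau|p_{100}$. If $L_{(1)}$ is independent of $R$ and $\int\tau p_{100}=0$, all three graphs give the same mean under all three types of coefficients in \citet{dong2025}. The interval may nevertheless be wide. Thus the bounds are sharp for \eqref{e:mix}, and are in general outer bounds for the finite family of \citet{chen2022}.

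\section{The proposed method}\label{s:method}
Let $D$ be the largest $d_r$ among patterns with at least two parents, and let $d_*=\max_{r\ne1_d}d_r$. We assume that $D\ge1$ and that $\psi$ and the $p_r$ are $\beta$-H\"older. The estimator of $\mu^+$ treats the patterns with $d_r>D$, $d_r=D$ and $d_r<D$ in turn. It splits the sample into four parts of size $\lfloor N/4\rfloor$.

When $1/h$ is a power of two, let $\Pi_h$ be the $L_2$ projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $h$. We also write $\Pi_h$ for its kernel. A \emph{mark} is a bounded function $\varphi(O)$ that vanishes unless $R\ge r$. Its \emph{$r$-density} is the function $f$ with $\E\{\varphi(O)g(L^{[r]})\}=\int fg$ for all bounded $g$. The projection estimate
\begin{equation}\label{e:proj}
\hat f_h(x)=\frac1n\sum_{i=1}^n\varphi(O_i)\,\Pi_h(x,L_i^{[r]})
\end{equation}
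is unbiased for $\Pi_hf(x)$. For instance, $\one_{R=s}$ has $r$-density $b_{r,s}$.

\subsection{Patterns above the critical dimension}
Fix one parent $\sigma(r)$ of each $r\ne1_d$. Let $V_r^\sigma$ and $\mu^\sigma$ be given by \eqref{e:bell} with this parent only. Then $V_r^+=V_r^\sigma$ whenever $d_r>D$.

From the first part of the sample, estimate $p_r$, $b_{r,s}$ and $I_r(\psi p_{1_d})$, for $r\ne1_d$ and $s\in\Pa(r)$, by \eqref{e:proj} with $h\asymp(\log N/N)^{1/(2\beta+d_*)}$. Substitute these into the recursion for $V^\sigma$. Truncate each estimate to the known range of its target, and call the results $\tilde p_r,\tilde b_{r,s},\tilde V_r$, with $\tilde V_{1_d}=\psi$. Put $\tilde O_r=\tilde p_r/\tilde b_{r,\sigma(r)}$. Along the path $s_0=s$, $s_i=\sigma(s_{i-1})$, which ends at $s_k=1_d$, define
\begin{equation}\label{e:mark}
\varphi_s=\one_{R=s}\tilde V_s+\sum_{i=1}^k\one_{R=s_i}\tilde O_{s_0}\cdots\tilde O_{s_{i-1}}(\tilde V_{s_i}-\tilde V_{s_{i-1}}).
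\end{equation}
This is the sequential doubly robust construction \citep{bang2005}. Its $r$-density is $I_r(V_s^\sigma p_s)$ up to a second-order error.

\subsection{Drawbacks of plug-in estimation}
At a tie, the maximum of noisy estimates has a bias of the order of the noise, and integration does not remove it. A polynomial, in contrast, can be estimated without bias. If a pilot estimate confines the arguments to a window of width $\epsilon$, a polynomial of degree $m$ approximates the maximum within $O(\epsilon/m)$. A variance inflation of $e^{O(m)}$ is affordable for $m\asymp\log N$.

The obstacle is that the smoothing bias must also be $O(\epsilon/m)$. This calls for a mesh on which the noise exceeds the window, and the inflation becomes $e^{O(m\log m)}$. We therefore treat each resolution level as a separate argument. The fine levels are noisy, but they have small amplitude and need only a low degree.

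\subsection{Multiscale estimation at the critical dimension}\label{s:multi}
Fix $r$ with $d_r=D$. Let $f:[0,1]^D\to\mathbb R^k$ collect the functions $p_r$, $I_r(V_s^+p_s)$ and $b_{r,s}$ for $s\in\Pa(r)$. Let $\tilde f$ collect the $r$-densities of the corresponding marks $\one_{R=r}$, $\varphi_s$ and $\one_{R=s}$. Then $V_r^+p_r=F(f)$, where
\[
F\{u,(a_s,b_s)_s\}=u\max_s a_s/b_s .
\]
We extend $F$ to a Lipschitz function on $\mathbb R^k$ by truncating $u,b_s$ to $[c_0,B]$ and $|a_s|$ at $B\|\psi\|_\infty$. For a small constant $c_1\in(0,1]$ and a dyadic $h_0$, set
\begin{gather*}
h_0\asymp(\log N/N)^{1/(2\beta+D)},\qquad \epsilon=h_0^\beta,\qquad m=\lfloor c_1\log N\rfloor,\qquad J=\lceil\beta^{-1}\log_2m\rceil,\\
h_j=2^{-j}h_0,\qquad m_j=\lceil m2^{-j\beta/2}\rceil,\qquad f_j=\Pi_{h_j}\tilde f\qquad(0\le j\le J).
\end{gather*}
Let $\check f$ be the projection estimate of $f_0$ from the second part. For a large constant $K$, define the normalized increments
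\[
z_0(x)=\frac{f_0(x)-\check f(x)}{K\epsilon},\qquad z_j(x)=\frac{f_j(x)-f_{j-1}(x)}{K\epsilon2^{-j\beta}}\quad(1\le j\le J).
\]
For $z=(z_0,\ldots,z_J)\in[-1,1]^{k(J+1)}$, put
\[
H_x(z)=\frac1{K\epsilon}\Big\{F\Big(\check f(x)+K\epsilon\sum_{j=0}^J2^{-j\beta}z_j\Big)-F(\check f(x))\Big\}.
\]
Let $Q_x$ be the Jackson polynomial of $H_x$ (Lemma~\ref{l:jackson}) of degree $m_j$ in each coordinate of $z_j$.

Divide the third part into $n_b=k\sum_jm_j$ batches of independent Poisson sizes with mean $n=N/(8n_b)$. If the third part runs out, return zero. Assign $m_j$ batches to each coordinate of $z_j$. Formula \eqref{e:proj}, summed over a batch and divided by this $n$, gives an unbiased estimate of that coordinate from each batch. In every monomial of $Q_x$, replace the $i$th power of a coordinate by the product of its first $i$ estimates. With $\hat Q_x$ denoting the result, our estimate of $V_r^+p_r$ is
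\begin{equation}\label{e:G}
\hat G_r(x)=F(\check f(x))+K\epsilon\,\hat Q_x .
\end{equation}

\subsection{Sequential estimation below the critical dimension}
Process the patterns with $d_t<D$ in decreasing order of $d_t$. All projection estimates now use the fourth part and mesh $h_J$.
\begin{description}
\item[Step 1.] Obtain projection estimates $\hat p_t$ and $\hat b_{t,s}$ for $s\in\Pa(t)$.
\item[Step 2.] Estimate $a_{t,s}=I_t(V_s^+p_s)$ by the projection estimate with mark $\varphi_s$ if $d_s>D$, by $I_t\hat G_s$ if $d_s=D$, and by $I_t(\hat V_s\hat p_s)$ if $d_s<D$.
\item[Step 3.] Put $\hat V_t=\max_{s\in\Pa(t)}\hat a_{t,s}/\hat b_{t,s}$, with arguments truncated as in $F$.
\item[Output.] Apply Step 2 to the zero vector $t=0$ and all $s\in\calR$. Return $\hat\mu^+=\sum_s\hat a_{0,s}$, truncated to $[-\|\psi\|_\infty,\|\psi\|_\infty]$.
\end{description}

\section{Asymptotic properties}
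Let $\|g\|_\beta$ be the largest of the supremum norms of the derivatives of $g$ of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of those of the highest order.

\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}[label=\textbf{\Alph*:}]
\item The observed law belongs to the class $\calP$ of laws with $p_r\ge c_0$ and $\|p_r\|_\beta\le B$ for all $r$, where $\beta>0$ and $0<c_0<1/M<B$.
\item $\|\psi\|_\beta<\infty$ and $D\ge1$.
\item For some $r$ with $d_r=D$ and at least two parents, $\psi$ is not a function of $l^{[r]}$ alone.
\end{enumerate}
\end{assumption}
Nothing is assumed about ties. Condition C excludes only an irrelevant choice: if $\psi$ is a function of $l^{[r]}$, all but one parent of $r$ can be deleted without changing the bounds. The graph is fixed and $N$ is sufficiently large. Constants may depend on $G,\beta,c_0,B$, a bound on $\|\psi\|_\beta$ and the stated error levels. In lower bounds they may also depend on $\psi$. Define
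\[
\rho_N=\frac1{\log N}\Big(\frac{\log N}N\Big)^{\beta/(2\beta+D)},\qquad \eta_N=N^{-2\beta/(4\beta+D)} .
\]

\begin{theorem}\label{t:rate}
Suppose that Conditions A and B hold.
\begin{enumerate}[label=(\roman*)]
\item If $d_*<2D+2\beta$, then for every $A\ge1$ the constants in Section~\ref{s:method} can be chosen so that
\[
\sup_{P\in\calP}P(|\hat\mu^+-\mu^+|>C\rho_N)\le N^{-A}.
\]
\item If Condition C holds, there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\hat\mu}\ \sup_{P\in\calP}P(|\hat\mu-\mu^+|>c\rho_N)\ge1/2 .
\]
\end{enumerate}
Under the hypotheses of both parts, $\inf_{\hat\mu}\sup_{P\in\calP}\E|\hat\mu-\mu^+|\asymp\rho_N$. The same statements hold for $\mu^-$.
\end{theorem}

Suppose that all $2^d$ patterns occur, $d\ge3$, and all graphs are allowed. Then $D=d-2$ and $d_*=d-1\le2D$. For every $\beta>0$ and every nonconstant $\beta$-H\"older $\psi$, the minimax rate is therefore
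\[
N^{-\beta/(2\beta+d-2)}(\log N)^{-(\beta+d-2)/(2\beta+d-2)} .
\]
No finite smoothness gives a root-$N$ rate. By comparison, Lemma~\ref{l:mark} shows that the mean under a single tree is root-$N$ estimable once $\beta>d_*/2$. In the three-pattern example, $D=1$ and $\rho_N$ is smaller than $(N\log N)^{-\beta/(2\beta+1)}$ by the factor $(\log N)^{-1/(2\beta+1)}$.

The probability bound in part (i) also gives regions for parameters such as regression coefficients.

\begin{corollary}\label{c:z}
Let Condition A hold, with $D\ge1$ and $d_*<2D+2\beta$. Let $\Theta\subset\mathbb R^q$ be compact. Suppose that $\psi_\theta$ takes values in $\mathbb R^q$, that $\sup_\theta\|\psi_\theta\|_\beta<\infty$, and that $\theta\mapsto\psi_\theta$ is Lipschitz in supremum norm. Let $\Theta_I$ be the set of roots in $\Theta$ of $\E\psi_\theta=0$ under compatible laws. There is a region $\hat\Theta$ that contains $\Theta_I$ with probability at least $1-1/N$, uniformly over $\calP$.

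Suppose also that every compatible law has a root $\theta_0\in\Theta$ with $\|\E\psi_\theta\|\ge c_3\|\theta-\theta_0\|$ on $\Theta$, for a fixed $c_3>0$. Then, on the same event, the Hausdorff distance between $\hat\Theta$ and $\Theta_I$ is at most $C\rho_N$.
\end{corollary}

An analyst often hopes to conclude that the choice of assumption does not matter. When that is true, it can be certified more precisely than Theorem~\ref{t:rate} suggests, since $\eta_N$ is smaller than $\rho_N$ by a power of $N$.

\begin{theorem}\label{t:ci}
Suppose that Conditions A and B hold, and fix $\gamma\in(0,1/4)$.
\begin{enumerate}[label=(\roman*)]
\item If $d_*<D+2\beta$, there is an interval $\mathcal C_N$ such that, for all $P\in\calP$,
\begin{gather*}
P([\mu^-,\mu^+]\subset\mathcal C_N)\ge1-\gamma,\qquad P(|\mathcal C_N|\le\mu^+-\mu^-+C\rho_N)\ge1-1/N,\\
P(|\mathcal C_N|\le C\eta_N)\ge1-\gamma\quad\text{whenever }\mu^+=\mu^- .
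\end{gather*}
\item If Condition C holds, there is an MCAR law $P_0\in\calP$ with the following property. Any interval that covers each compatible value of $\E\psi(L)$ with probability at least $1-\gamma$, for all $P\in\calP$, has length at least $c\eta_N$ with $P_0$-probability at least $1-3\gamma$.
\end{enumerate}
\end{theorem}

The excess length $\rho_N$ in part (i) is also optimal under Condition C. Otherwise the upper end of the interval would contradict Theorem~\ref{t:rate}(ii). With all patterns and all graphs, the dimension condition in part (i) reads $\beta>1/2$.

\textit{Remark.} The procedures use $\beta$, $c_0$ and $B$. They are built to attain the rates, and their constants have not been tuned for practical use. We do not determine the minimax rate when $d_*\ge2D+2\beta$, although the lower bounds remain valid there.

\appendix
\section{Proof of Theorem \ref{t:id}}
\begin{proof}
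Fix coefficients $C$ and let $V_r^C=\E\{\psi(L)\mid L^{[r]},R=r\}$ under the resulting law. By \eqref{e:mix},
\[
V_r^C=\sum_{s\in\Pa(r)}C^{s,r}E_{r,s}V_s^C,\qquad \E\psi(L)=\sum_r\int V_r^Cp_r .
\]
Equation \eqref{e:bal} says that $\sum_s\omega_{r,s}b_{r,s}=W_rp_r$. Starting from the patterns without children, define
\[
\omega_{r,s}=C^{s,r}W_rp_r/b_{r,s}.
\]
This is a nonnegative solution. Conversely, any nonnegative solution defines coefficients through the same formula, because $W_r\ge1$. For corresponding $C$ and $\omega$, and $r\ne1_d$,
\[
\int W_rV_r^Cp_r=\sum_{s\in\Pa(r)}\int\omega_{r,s}V_s^Cp_s .
\]
Summing over $r\ne1_d$ gives $\sum_{r\ne1_d}\int W_rV_r^Cp_r=\sum_{s\in\calR}\int(W_s-1)V_s^Cp_s$. Hence $\E\psi(L)=\int\psi W_{1_d}p_{1_d}$ for all bounded $\psi$, which proves (i).

The recursion for $\omega$ bounds all solutions by one constant. They form a closed, bounded, convex subset of $L_2$, which is weakly compact. The compatible means of a bounded vector function therefore form a compact convex set. By induction from $1_d$, $V_r^-\le V_r^C\le V_r^+$. Either bound is attained by putting all mass on the first parent that attains the maximum or minimum. This proves (ii). It also shows that $v\mapsto\mu^+(v^\top\psi_\theta)$ is the support function of the set of compatible means of $\psi_\theta$, which gives (iii).
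\end{proof}

\section{Proof of Theorem \ref{t:rate}(i)}
\textbf{Proof sketch:} We show that $\hat G_r$ has bias $O(\rho_N)$ and noise only a small power of $N$ above $\epsilon$. Every later use of $\hat G_r$ integrates out at least one coordinate, which makes this noise negligible. The remaining operations are Lipschitz.

Write $\epsilon_*=(\log N/N)^{\beta/(2\beta+d_*)}$. Products, partial integrals, and quotients by functions bounded below preserve bounded H\"older norms. Thus the $V_r^\sigma$, and the vector $f$ of Section~\ref{s:multi}, have bounded H\"older norms.

\begin{lemma}\label{l:mark}
For any fixed $A$, with probability at least $1-N^{-A}$, the estimates $\tilde p_r,\tilde b_{r,s},\tilde V_r$ have supremum error $O(\epsilon_*)$. On this event, for all $r\le s$, the $r$-density of $\varphi_s$ is $I_r(V_s^\sigma p_s)+O(\epsilon_*^2)$ uniformly.
\end{lemma}
\begin{proof}
The functions estimated directly have dimension at most $d_*$. The first claim follows from Lemma~\ref{l:proj} and the Lipschitz continuity of the recursion in supremum norm.

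Condition on the first part and let $e_i=\tilde V_{s_i}-V^\sigma_{s_i}$, so that $e_k=0$. The difference $V^\sigma_{s_i}-V^\sigma_{s_{i-1}}$ has mean zero given $L^{[s_{i-1}]}$ and $R=s_i$. Collecting the terms of \eqref{e:mark} that contain each $e_i$, we obtain for $g=g(l^{[r]})$
\[
\E(\varphi_sg)-\int gV_s^\sigma p_s=\sum_{i=0}^{k-1}\int g\,\tilde O_{s_0}\cdots\tilde O_{s_{i-1}}\,e_i\,(p_{s_i}-\tilde O_{s_i}b_{s_i,s_{i+1}}).
\]
The last two factors are each $O(\epsilon_*)$, and the $\tilde O$'s are bounded.
\end{proof}

The condition $d_*<2D+2\beta$ gives $\epsilon_*^2=o(\rho_N)$. By Lemmas~\ref{l:mark} and~\ref{l:proj}, outside an event of probability $O(N^{-A-1})$,
\begin{equation}\label{e:good}
\|\tilde f-f\|_\infty\le\rho_N,\qquad \|\check f-f_0\|_\infty\le C\epsilon
\end{equation}
for all $r$ with $d_r=D$. Condition on the first two parts, on the intersection of this event with that of Lemma~\ref{l:mark}. The third part runs out with probability $e^{-cN}$, so we may treat the batches as independent Poisson samples. Let $\|\cdot\|_{(\kappa)}$ denote the conditional $L_\kappa$ norm of a random variable.

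\begin{lemma}\label{l:multi}
Fix $\kappa\ge2$. For $K$ large and $c_1$ small, uniformly in $x$,
\[
|\E\hat G_r(x)-V_r^+p_r(x)|\le C\rho_N,\qquad \|\hat G_r(x)-\E\hat G_r(x)\|_{(\kappa)}\le C\epsilon h_0^{-1/4}.
\]
The restrictions of $\hat G_r$ to distinct dyadic cubes of side $h_0$ are independent.
\end{lemma}
\begin{proof}
\emph{Bias.} By \eqref{e:good} and Lemma~\ref{l:proj}, $\|f_j-f\|_\infty\le C(\epsilon2^{-j\beta}+\rho_N)$. Moreover $\rho_N\asymp\epsilon/\log N$ and $m\le2^{J\beta}\le2^\beta\log N$. Hence
\[
\|f_j-f\|_\infty\le C\epsilon2^{-j\beta}\qquad(0\le j\le J),
\]
with $C$ independent of $c_1$. We can therefore fix $K$, independently of $c_1$, so that all coordinates of $z(x)$ lie in $[-1,1]$.

The function $H_x$ is bounded by a constant and is $C2^{-j\beta}$-Lipschitz in each coordinate of $z_j$. Lemma~\ref{l:jackson} gives
\[
\|Q_x-H_x\|_\infty\le C\sum_{j=0}^J\frac{2^{-j\beta}}{m_j}\le\frac Cm\sum_{j\ge0}2^{-j\beta/2}\le\frac{C}{m}.
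\]
The batches are independent, so $\E\hat Q_x=Q_x(z(x))$. Also $F(\check f(x))+K\epsilon H_x(z(x))=F(f_J(x))$. The bias is thus $O(\epsilon/m)$, which is $O(\rho_N)$ once $c_1$ is fixed.

\emph{Moments.} The degrees are summable even with the weights $j+1$:
\begin{equation}\label{e:deg}
\sum_{j=0}^J(j+1)m_j\le m\sum_{j\ge0}(j+1)2^{-j\beta/2}+(J+1)^2\le Cm .
\end{equation}
In particular $n\ge cN/\log N$, and so $nh_0^D\epsilon^2\ge c$. Also $nh_J^D\ge1$. By Lemma~\ref{l:proj}, a batch estimate $\zeta$ of a coordinate of $z_j(x)$ satisfies
\[
\|\zeta\|_{(\kappa)}\le1+\frac{C_\kappa(nh_j^D)^{-1/2}}{K\epsilon2^{-j\beta}}\le C_\kappa2^{j(\beta+D/2)},
\]
where we take $C_\kappa\ge1$. By independence and \eqref{e:deg}, each estimated monomial has $L_\kappa$ norm at most
\[
\prod_{j=0}^J\big\{C_\kappa2^{j(\beta+D/2)}\big\}^{km_j}\le e^{C_\kappa'm}.
\]
The absolute coefficients of $Q_x$ sum to at most $e^{Cm}$, by Lemma~\ref{l:jackson} and \eqref{e:deg}. Hence $\|\hat Q_x\|_{(\kappa)}\le e^{C_\kappa''m}$. None of the constants in this paragraph depends on $c_1$. For small $c_1$ the bound is at most $h_0^{-1/4}$.

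\emph{Independence.} On a cube, $\hat G_r$ uses only observations with $R\ge r$ and $L^{[r]}$ in that cube. Restrictions of a Poisson process to disjoint sets are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}(i)]
Call an estimate of a function \emph{accurate} if its integrated absolute error is at most $C\rho_N+S$, where $\|S\|_{(\kappa)}\le C\epsilon h_0^{1/4}$.

Let $t<s$ and $d_s=D$. At each point, $I_t(\hat G_s-\E\hat G_s)$ is a sum of $n'=h_0^{-(D-d_t)}\ge h_0^{-1}$ independent centered terms. By Lemma~\ref{l:multi}, each has $L_\kappa$ norm at most $C\epsilon h_0^{-1/4}/n'$. The Marcinkiewicz--Zygmund inequality bounds the norm of the sum by $C\epsilon h_0^{1/4}$. By Minkowski's inequality and the bias bound, $I_t\hat G_s$ is accurate.

Each projection estimate in Steps 1 and 2 has dimension at most $D-1$. Its bias is $O(h_J^\beta+\epsilon_*^2)=O(\rho_N)$. Its pointwise noise has $L_\kappa$ norm at most
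\[
C(Nh_J^{D-1})^{-1/2}\le C\epsilon h_0^{1/2}2^{JD/2}\le C\epsilon h_0^{1/4},
\]
since $2^J$ is bounded by a power of $\log N$. These estimates are accurate too.

Accuracy is preserved by integration and by pointwise Lipschitz maps of finitely many accurate estimates. It is also preserved by the product $\hat V_s\hat p_s$, because $\hat V_s$ and $p_s$ are bounded. By induction all $\hat V_t$ are accurate, and so is $\hat\mu^+$. Finally,
\[
P(S>\rho_N)\le(Ch_0^{1/4}\log N)^\kappa\le N^{-A-1}
\]
for $\kappa$ large in terms of $A$. Adding the exceptional probabilities proves the claim. As $\hat\mu^+$ is bounded, the case $A=1$ also gives $\E|\hat\mu^+-\mu^+|\le C\rho_N$.
\end{proof}

\section{Proof of Theorems \ref{t:rate}(ii) and \ref{t:ci}(ii)}
\textbf{Proof sketch:} We perturb one parent of a critical pattern around an MCAR law. The perturbation enters that pattern through its positive part. At the other patterns it either averages out or acts monotonically, so they cannot cancel its effect.

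\begin{lemma}\label{l:family}
Under Conditions A--C, there is an MCAR law $P_0\in\calP$, with $\mu^+=\mu^-=\mu_0$, that has the following properties. Let $1/h$ be a large integer and $\epsilon=c_2h^\beta$, with $c_2$ small. There are laws $P_\xi\in\calP$, $\xi\in[-1,1]^{h^{-D}}$, with $dP_\xi/dP_0=1+\sum_i\xi_ig_i$. The $g_i$ have disjoint supports, $\E_0g_i=0$ and $\E_0g_i^2\le C\epsilon^2h^D$.

If the $\xi_i$ are drawn independently from a symmetric law $\nu$, there is a number $\bar\mu(\nu)$ with
\begin{equation}\label{e:conc}
\E|\mu^+(P_\xi)-\bar\mu(\nu)|\le C(\epsilon h^{1/2}+\epsilon^2).
\end{equation}
It equals $\mu_0$ if $\nu$ is concentrated at zero. Whenever the right side below is nonnegative,
\begin{equation}\label{e:gap}
\bar\mu(\nu_1)-\bar\mu(\nu_0)\ge c\epsilon\Big(\int|u|\,d\nu_1-\int|u|\,d\nu_0\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The base law.} Take $r$ from Condition C and let $s$ be a minimal element of $\Pa(r)$. As $r$ has two parents, $s\ne1_d$. Write $l=(x,y,z)$, with $x=l^{[r]}$ and $(x,y)=l^{[s]}$, and let $\bar\psi=\int\psi\,dz$.

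If $\bar\psi$ depends on $y$, take $p^0=1$. Otherwise $\lambda=\int(\psi-\bar\psi)^2dz$ is not identically zero. Then $\phi\lambda$ depends on $y$ for at least one of $\phi=1$ and $\phi=y_1$. Take $p^0=1+a\phi(\psi-\bar\psi)$ for a small $a>0$.

Let $P_0$ have densities $p_t^0=I_tp^0/M$. For small $a$, they satisfy the inequalities defining $\calP$ strictly. Let $u_t$ be the conditional mean of $\psi$ given $l^{[t]}$ under $p^0$. Under $P_0$, $V_t^+=V_t^-=u_t$ for all $t$. In both cases $(x,y)$ is uniform under $p^0$, and $u_s$ depends on $y$. Thus $w=u_s-u_r$ is H\"older, $\int w\,dy=0$, and $v(x)=\int w^2dy$ is continuous and not identically zero.

\emph{The perturbation.} Let $\chi$ be a nonzero smooth function with values in $[0,1]$, supported inside $(0,1)^D$. Let $\chi_i$ be its rescaled copies on the $h^{-D}$ cubes of side $h$. Change only $p_s$, to
\[
p_s=\{1+\delta(x)w(x,y)\}/M,\qquad \delta=\epsilon\sum_i\xi_i\chi_i .
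\]
Since $\|\delta w\|_\beta\le Cc_2$, this law is in $\calP$ for small $c_2$. The functions $g_i=\one_{R=s}\,\epsilon\chi_iw$ have the stated properties.

\emph{Patterns $t\ge r$.} We have $V_s^+=u_s$ and $E_{r,s}u_s=u_r+\delta v$. Any other parent $t$ of $r$ is not below $s$, so neither $p_t$ nor $V_t^+$ has changed. Therefore
\[
V_r^+=u_r+(\delta v)_+ .
\]
Every $t>r$ has at most one parent. So $V_t^+$ is obtained by successive ratios of integrals in which $x$ is fixed. Expanding these ratios gives $V_t^+=u_t+\delta(x)v_t+O(\epsilon^2)$, with $v_t$ bounded and nonrandom. Define
\[
\bar V_r=u_r+\frac\epsilon2\,v\sum_i\chi_i\int|u|\,d\nu,\qquad \bar V_t=u_t\quad(t>r).
\]
For $t\ge r$, the functions $p_t$ and $V_t^+p_t$ depend on $\xi$ only through $\delta(x)$, and are within $O(\epsilon)$ of their base values. By symmetry of $\nu$, their means are $p_t^0$ and $\bar V_tp_t^0+O(\epsilon^2)$.

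\emph{Other patterns.} For $t\not\ge r$, define $\bar V_t$ from the $\bar V$'s of its parents by \eqref{e:bell}, using the densities of $P_0$. We claim that
\[
\E\int|V_t^+-\bar V_t|\le C(\epsilon h^{1/2}+\epsilon^2).
\]
Consider a parent $t'$ of $t$. If $t'\ge r$, then $I_t$ integrates out at least one coordinate of $x$. So $I_tp_{t'}$ and $I_t(V_{t'}^+p_{t'})$ are averages over at least $1/h$ independent cubes, with standard deviation $O(\epsilon h^{1/2})$. If $t'\not\ge r$, then $p_{t'}$ is unchanged, and the claim for $t'$ applies by induction. The maximum of ratios is Lipschitz, which proves the claim for $t$.

Put $\bar\mu(\nu)=\sum_t\int\bar V_tp_t^0$. The same averaging argument, now over all coordinates, proves \eqref{e:conc}. Every $\bar V_t$ is nondecreasing in $\int|u|\,d\nu$, because the recursion is monotone. The term $t=r$ alone then gives \eqref{e:gap}, since $p_r^0=1/M$ and $\int v\sum_i\chi_i\to\int v\int\chi>0$.
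\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}(ii)]
Take $h\asymp(\log N/N)^{1/(2\beta+D)}$. Then $N\E_0g_i^2\le\Lambda:=C\log N$. Choose an even $m\asymp\log N$ with $m\ge\max(2e\Lambda,\,4\log_2N+2)$, and let $\nu_0,\nu_1$ be as in Lemma~\ref{l:moments}. By \eqref{e:gap}, their centers $\bar\mu$ differ by at least $c\epsilon/m\asymp\rho_N$. By \eqref{e:conc}, $\mu^+$ is within $o_p(\rho_N)$ of its center under each prior.

It remains to compare the two mixtures of sample laws. Change the prior of one coordinate $\xi_i$ at a time, holding the others fixed. Relative to the law with $\xi_i=0$, the likelihood is
\[
\prod_{n=1}^N\{1+\xi_ig_i(O_n)\}=\sum_{j=0}^N\xi_i^je_j,
\]
where $e_j$ is the $j$th elementary symmetric polynomial in the $g_i(O_n)$. Under that law the $e_j$ are orthogonal, and $\E e_j^2=\binom Nj(\E_0g_i^2)^j\le\Lambda^j/j!$. The first $m$ moments of the priors agree. So the squared $L_2$ distance between the two mixed likelihoods is at most
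\[
4\sum_{j>m}\Lambda^j/j!\le4\sum_{j>m}2^{-j}\le N^{-4}.
\]
There are at most $N$ coordinates, so the mixtures are within $1/N$ in total variation. An estimator with error at most a small multiple of $\rho_N$ would give a test between them. The two error probabilities of any such test sum to at least $1-o(1)$, which proves the claim. Markov's inequality gives the lower bound on the expected error. Replacing $\psi$ by $-\psi$ gives the statements for $\mu^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ci}(ii)]
Take $h\asymp N^{-2/(4\beta+D)}$ and independent random signs $\xi_i$. With $\xi'$ an independent copy, the second moment under $P_0$ of the mixture likelihood is
\[
\E\Big(1+\sum_i\xi_i\xi_i'\,\E_0g_i^2\Big)^N\le\prod_i\cosh(N\E_0g_i^2)\le\exp(CN^2\epsilon^4h^D)\le e^{Cc_2^4}.
\]
For small $c_2$, the mixture is within $\gamma/2$ of $P_0^N$ in total variation. By Lemma~\ref{l:family}, $\mu^+(P_\xi)\ge\mu_0+c\eta_N$ with prior probability tending to one. Since $\mu^+$ is a compatible value, the interval reaches $\mu_0+c\eta_N$ with $P_0$-probability at least $1-3\gamma/2-o(1)$. It contains $\mu_0$ with $P_0$-probability at least $1-\gamma$. The claim follows.
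\end{proof}

\section{Proof of Corollary \ref{c:z} and Theorem \ref{t:ci}(i)}
\begin{proof}[Proof of Corollary \ref{c:z}]
Take $\rho_N$-nets of $\Theta$ and of the unit sphere. There are $O(N^q)$ pairs of net points. Apply Theorem~\ref{t:rate}(i) with $A=q+2$ to $v^\top\psi_\theta$ for each pair. The functional $\mu^+$ is 1-Lipschitz in supremum norm. Using the nearest net points, we obtain an estimate of
\[
T(\theta)=\min_{\|v\|=1}\mu^+(v^\top\psi_\theta)
\]
with uniform error at most $C\rho_N$, with probability at least $1-1/N$. Let $\hat\Theta$ be the set where this estimate is at least $-C\rho_N$. On that event, $\Theta_I\subset\hat\Theta$ by Theorem~\ref{t:id}(iii).

The distance from zero to the set of compatible means of $\psi_\theta$ is $\max\{0,-T(\theta)\}$. So each $\theta\in\hat\Theta$ has $\|\E\psi_\theta\|\le2C\rho_N$ under some compatible law. It lies within $2C\rho_N/c_3$ of the root of that law, which belongs to $\Theta_I$.
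\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ci}(i)]
For $s\in\Pa(r)\setminus\{\sigma(r)\}$, put $\tau_{r,s}=E_{r,s}V_s^\sigma-V_r^\sigma$. All such $r$ have $d_r\le D$. From \eqref{e:bell},
\[
|V_r^\pm-V_r^\sigma|\le\sum_{s\in\Pa(r)}E_{r,s}|V_s^\pm-V_s^\sigma|+\sum_{s\in\Pa(r)\setminus\{\sigma(r)\}}|\tau_{r,s}| .
\]
Each $E_{r,s}$ is bounded on $L_1$, so induction gives
\begin{equation}\label{e:width}
|\mu^\pm-\mu^\sigma|\le C\sum_{r,s}\|b_{r,s}\tau_{r,s}\|_2 .
\end{equation}
Conversely, $V_r^\sigma$ and $E_{r,s}V_s^\sigma$ both lie between $V_r^-$ and $V_r^+$. If $\mu^+=\mu^-$, these two functions agree almost everywhere, and all $\tau_{r,s}$ vanish.

We estimate the right side of \eqref{e:width} by a standard quadratic statistic \citep{ingster2003}. The condition $d_*<D+2\beta$ gives $\epsilon_*^2=o(\eta_N)$. Work on the event of Lemma~\ref{l:mark}, fix $(r,s)$ and write $\sigma=\sigma(r)$. The mark
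\[
\varphi_s-\one_{R=s}\tilde V_r-\frac{\tilde b_{r,s}}{\tilde b_{r,\sigma}}\big(\varphi_\sigma-\one_{R=\sigma}\tilde V_r\big)
\]
has $r$-density
\[
\tilde g=b_{r,s}\tau_{r,s}+\Big(b_{r,s}-\frac{\tilde b_{r,s}}{\tilde b_{r,\sigma}}b_{r,\sigma}\Big)(V_r^\sigma-\tilde V_r)+O(\epsilon_*^2)=b_{r,s}\tau_{r,s}+O(\epsilon_*^2).
\]
Let $\hat g_1,\hat g_2$ be its projection estimates from the second and third parts, with mesh $h\asymp N^{-2/(4\beta+D)}$. Then $\hat T_{r,s}=\int\hat g_1\hat g_2$ has mean $T=\|\Pi_h\tilde g\|_2^2$. In an orthonormal basis, each $\hat g_i$ has $O(h^{-D})$ coefficients, whose covariance matrix has operator norm $O(1/N)$. Therefore
\[
\operatorname{Var}\hat T_{r,s}\le C(T/N+h^{-D}/N^2)\le C(T\eta_N^2+\eta_N^4).
\]
By Chebyshev's inequality, $|(\hat T_{r,s})_+^{1/2}-T^{1/2}|\le C\eta_N$ with any prescribed probability less than one. Since $b_{r,s}\tau_{r,s}$ has bounded H\"older norm, $T^{1/2}$ is within $C\eta_N$ of $\|b_{r,s}\tau_{r,s}\|_2$.

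Let $\hat\mu^\sigma$ be the average of $\sum_s\varphi_s$ over the fourth part. Its bias is $O(\epsilon_*^2)$ and its standard deviation is $O(N^{-1/2})$, and both are $O(\eta_N)$. For a large constant $C$, consider the interval
\[
\hat\mu^\sigma\pm C\Big\{\eta_N+\sum_{r,s}(\hat T_{r,s})_+^{1/2}\Big\}.
\]
With probability at least $1-\gamma/2$, it contains $[\mu^-,\mu^+]$ by \eqref{e:width}, and it has length $O(\eta_N)$ if $\mu^+=\mu^-$. Let $\mathcal C_N$ be its intersection with $[\hat\mu^--C\rho_N,\hat\mu^++C\rho_N]$, where $\hat\mu^\pm$ and this $C$ come from Theorem~\ref{t:rate}(i) with $A=2$. All three claims follow.
\end{proof}

\section{Related Lemmas}
\begin{lemma}\label{l:proj}
On $[0,1]^k$, $\|\Pi_hg\|_\infty\le C\|g\|_\infty$ and $\|g-\Pi_hg\|_\infty\le Ch^\beta\|g\|_\beta$. Let \eqref{e:proj} use a mark bounded by a constant, and a sample of size $n$ or Poisson$(n)$. If $nh^k\ge1$, then for $\kappa\ge2$,
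\[
\|\hat f_h(x)-\Pi_hf(x)\|_{(\kappa)}\le C_\kappa(nh^k)^{-1/2}.
\]
For a fixed size $n\le N$ with $nh^k\ge\log N$, with probability at least $1-N^{-A}$,
\[
\|\hat f_h-\Pi_hf\|_\infty\le C_A\{\log N/(nh^k)\}^{1/2}.
\]
\end{lemma}
\begin{proof}
The kernel is bounded by $Ch^{-k}$ and vanishes unless its arguments lie in the same cube. This gives the first bound, and Taylor's theorem gives the second. Each summand in \eqref{e:proj} is $O(h^{-k})$ and is nonzero with probability $O(h^k)$. Rosenthal's inequality, or its compound Poisson form, gives the moment bound. Bernstein's inequality and a union bound over the $O(h^{-k})$ Legendre coefficients give the last claim.
\end{proof}

\begin{lemma}\label{l:jackson}
Let $H$ on $[-1,1]^p$ be $\lambda_i$-Lipschitz in coordinate $i$, and let $n_1,\ldots,n_p\ge1$. There is a polynomial $Q$, depending linearly on $H$ and of degree at most $n_i$ in coordinate $i$, such that $\|Q-H\|_\infty\le C\sum_i\lambda_i/n_i$, with $C$ absolute. Its absolute coefficients sum to at most $\|H\|_\infty12^{\sum_in_i}$.
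\end{lemma}
\begin{proof}
In one variable, convolving $g(\cos t)$ with a Jackson kernel gives a linear operator of norm one into polynomials of degree at most $n$. Its error is at most $C\operatorname{Lip}(g)/n$ \citep[Chapter 7]{devore1993}. Apply these operators in each coordinate and telescope. This gives the error bound and $\|Q\|_\infty\le\|H\|_\infty$.

The Chebyshev expansion of $Q$ has at most $\prod_i(n_i+1)$ terms, each with coefficient at most $2^p\|H\|_\infty$ in absolute value. The absolute coefficients of the Chebyshev polynomial of degree $n$ sum to at most $3^n$. Finally, $2(n+1)3^n\le12^n$ for $n\ge1$.
\end{proof}

\begin{lemma}[\citealp{cai2011}, Lemma 1, with Bernstein's theorem on approximating $|u|$]\label{l:moments}
There is $c>0$ such that, for every even $m\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$ and $\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge c/m$.
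\end{lemma}

\end{document}
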